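\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm, natbib}
\usepackage{fullpage}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Strategy-Proofness and the Demand for Attention\\ in School Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strategy-proof mechanisms are meant to spare families the effort of gathering information. We show that when preferences are themselves costly to learn, the manipulable Boston mechanism can ask far less of them. A continuum of students pay $\mu$ per unit of Shannon information about their preferences and the state of the market, and they apply before seeing their lottery numbers. With $n$ schools, payoffs in $[0,1]$, arbitrary priors and priorities, and $\kappa=\mu\ln n\le1$, a student in the Boston mechanism falls short of a fully informed strategist by at most $\kappa(3+\log_2(1/\kappa))$. Under Deferred Acceptance (DA) with a single lottery, the worst case is of order $\sqrt\kappa$. We then study markets with at least $\mu^{-4}$ equal-sized schools, evenly spaced qualities that may be unknown, independent uniform taste shocks, and no priorities. As $\mu\to0$, every equilibrium of the single-lottery Boston mechanism loses $\mu^{1+o(1)}$ in welfare, whereas every equilibrium of every anonymous strategy-proof rank-order mechanism that seats all students loses at least $\mu^{1/2+o(1)}$. DA attains this exponent.
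\end{abstract}

\section{Introduction}

Following \citet{as2003}, many school districts have replaced the Boston (Immediate-Acceptance) mechanism with Deferred Acceptance (DA). Both mechanisms process students' ranked lists in rounds. Under Boston an acceptance is final, so a student who spends the first round on a long shot may find her other choices full. Under DA acceptances are tentative, and ranking schools truthfully is always optimal.

Much of the case for this reform concerns information. To do well under Boston a family must know the admission odds, while under DA it needs to know only what it likes. DA is therefore thought to save on socially useless research and to protect families who cannot afford such research \citep{ps2008}.

This argument treats preferences as free. \citet{lee2022} makes them costly to learn and shows, in a market with three schools, that DA discourages learning and allocates seats less efficiently than Boston. His analysis raises two questions. First, his students know the equilibrium odds, so Boston receives for free the very information that it is criticized for demanding. Does its advantage survive when the odds must be paid for too? Second, is the loss a defect of DA that a better strategy-proof mechanism would avoid, or is it a cost of strategy-proofness itself?

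We answer both questions for small information costs. Our model has a continuum of students and $n$ schools. Each student is uncertain about her own payoffs and about an aggregate state, which can determine school qualities, other students' tastes, and hence admission odds. She may acquire any signal about all of this, at a cost of $\mu$ times mutual information. She cannot learn her lottery number.

Our first result concerns the \emph{attention premium}: the amount by which a student's payoff, net of information costs, falls short of that of an otherwise identical student who learns for free. Let payoffs lie in $[0,1]$ and let $\kappa=\mu\ln n\le1$. Under Boston the premium is at most
\[
\kappa\,\bigl(3+\log_2(1/\kappa)\bigr),
\]
whatever the prior, the priorities, the tie-breaking rule and the behavior of other students. Under DA with a single lottery it is at most $3\sqrt\kappa$ (Proposition~\ref{prop:premium}), and this order is attained in a simple equilibrium (Proposition~\ref{prop:outsider}). When families differ in their cost of attention, it is the manipulable mechanism that gives the stronger guarantee of a level playing field.

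The reason is the feature that makes Boston manipulable. Any school that might admit a student in some round would admit her with certainty one round earlier. If it is worth passing up these sure options round after round, the remaining stakes must shrink geometrically. So some list of $K$ schools is within $2^{1-K}$ of the best response, and a student needs to learn only a few names. The corresponding error under DA is of order $1/K$.

Our second result concerns equilibrium welfare. Let a student's payoff from a school be its quality plus an independent uniform taste shock. Schools are of equal size, their qualities are evenly spaced, and the prior about which school has which quality is arbitrary. Suppose that $\mu\le10^{-3}$ and $n\ge\mu^{-4}$, and write $L=\ln(1/\mu)$. With a single lottery and no priorities, every Boston equilibrium has a welfare loss of at most $9\mu L^2$ (Proposition~\ref{prop:upper}). Even a planner who could dictate what students learn would lose about $\mu L$ or more. In contrast, \emph{every} anonymous strategy-proof rank-order mechanism that seats all students loses at least $\frac1{36}\sqrt{\mu/L}$ in every equilibrium (Proposition~\ref{prop:lower}). This holds even if the designer knows the qualities. DA meets the bound up to a factor of order $L$. Its students acquire at least $\mu^{-1/2+o(1)}$ units of information, while those under Boston acquire at most $9L^2$ (Corollary~\ref{cor:attention}).

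The lower bound comes from competition for quality. A good fit is cheap to find only if a student's assignment is concentrated on a few schools. Under a strategy-proof mechanism, however, a student who merges two short lists obtains a better distribution of quality than either list gives. Students therefore keep investigating more schools. The extra attention is privately worthwhile, but it buys quality, which is in fixed supply.

These results compare rates as $\mu\to0$; the constants and the required number of schools are not meant for calibration. The lower bounds need preferences to be costly to learn, since a student who knows them needs no attention under DA. They also need some uncertainty about priorities, and we quantify how much: the welfare bound shrinks by a factor of order $\sqrt G$ if students are sorted into $G$ known priority classes. Mechanisms that elicit cardinal utilities, such as that of \citet{hz1979}, are outside the lower bound. Finally, as usual under rational inattention, students pay for information but not for computation. We do not model students who fail to optimize or whose beliefs are mistaken \citep{ps2008,knz2020}.

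\subsection{Related Literature}

The closest paper is \citet{lee2022}, from which we take the continuum model with flexible learning. It compares two mechanisms with three schools and no aggregate uncertainty. \citet{ch2022} let students buy ordinal preferences, cardinal preferences and information about others as separate items. They find that only Boston creates a demand for the last two, and that the welfare ranking is ambiguous. When all information is priced in the same unit, we find that total demand can be much larger under DA. \citet{bc2021} study the inequity that unequal attention costs produce under DA. We bound that inequity and compare it with the inequity under Boston.

\citet{fl2024} also find an informational advantage for Boston. They count the entries of preference and priority lists needed to secure a given assignment in the worst case. Their measure does not involve a student's learning decision or her welfare. \citet{ah2026} study stable matching when agents can consider only a few partners.

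Another line of work asks how knowledge of feasible schools directs learning \citep{illl2020,artemov2021,noda2022,hkp2023,ap2026}. Proposition~\ref{prop:lower} limits what coarse disclosure of priorities can achieve. With known preferences, \citet{acy2011} show that Boston dominates DA when ordinal preferences are common and there are no priorities, and \citet{ct2018} show that efficient mechanisms are asymptotically payoff equivalent in large markets with common and idiosyncratic values. \citet{as2025} study short application lists under correlated admissions.

Our proofs borrow three ideas. The product that falls by a factor of four in Lemma~\ref{lem:short} parallels the analysis of Newton's method by \citet{radzik1992}. The submodular description of strategy-proof mechanisms appears in \citet{ashlagishi2016}. The sampling inequality in Claim~\ref{claim:clock} is due to \citet{ccpv2007}. We prove each in the form that we need.

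\section{Model}

There are a unit mass of students and $n\ge2$ schools, with capacities $\lambda_j>0$ that sum to one. An aggregate state $\omega$ is drawn from a finite set. A student receives $u_j\in[0,1]$ at school $j$, and $0$ if unassigned. She also has a score $e_j\in[0,1]$ at each school, which combines her priority with a tie-breaking lottery.

Students belong to finitely many groups, and each knows her group. A group specifies an information cost $\mu\ge0$, a distribution of $u$ given $\omega$, and a distribution of $e$ with atomless marginals. Scores are independent of $(\omega,u)$, and given $\omega$ draws are independent across students. There is a \emph{single lottery} if in each group every $e_j$ is an increasing function of one number $\ell$, uniform on $[0,1]$. There are \emph{no priorities} if in addition $e_j=\ell$ for all groups and schools.

\subsection{Matching mechanisms}

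Each student submits a complete ranking $a$. A mechanism gives her a lottery over schools that depends on her group, her ranking and the distribution of reports, subject to capacities. We also allow it to depend directly on $\omega$. It is \emph{anonymous} if it does not distinguish between groups. Once other students' strategies are fixed, we write the lottery as $x(a,\omega)$, and we write $x(S)=\sum_{j\in S}x_j$.

Boston and DA are described by cutoffs $c_j(\omega)\ge0$ \citep{es2006,al2016,agso2018}. A student is assigned to the first school on her list that admits her. If she lists school $j$ in position $k$, it admits her when
\begin{equation}\label{eq:admit}
e_j\ge c_j\quad\text{(DA)},\qquad\qquad n-k+e_j\ge c_j\quad\text{(Boston)}.
\end{equation}
Thus a school that fills in round $k$ of Boston has a cutoff between $n-k$ and $n-k+1$. Cutoffs \emph{clear the market} if each school $j$ receives at most $\lambda_j$ students, with equality when $c_j>0$. All seats are then filled: a school with a vacancy would admit everyone, so everyone would be assigned, which leaves no vacancy.

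A mechanism is \emph{strategy-proof} if, for all rankings $a$ and $a'$,
\begin{equation}\label{eq:sp}
x(a,\omega)(S)\ge x(a',\omega)(S)\qquad\text{whenever $S$ is an initial segment of $a$.}
\end{equation}
This says that a truthful ranking is optimal whatever the cardinal payoffs. Throughout, we also require a strategy-proof mechanism to seat every student. Examples are DA with any tie-breaking rule, random serial dictatorship, and top trading cycles.

\subsection{Information acquisition}

Before reporting, a student chooses any signal about $(\omega,u)$ and pays $\mu$ times its mutual information with $(\omega,u)$, in natural logarithms \citep{sims2003}. Replacing a signal by the ranking it induces does not raise its cost \citep{mm2015}. Her value is therefore
\[
V(\mu)=\max\ \bigl\{\E[x(a,\omega)\cdot u]-\mu I(a;\omega,u)\bigr\},
\]
where the maximum is over conditional distributions of $a$ given $(\omega,u)$. In an \emph{equilibrium}, each group uses an optimal strategy given the lotteries, and the lotteries are those that the mechanism produces from these strategies. For Boston and DA, the latter means that cutoffs clear the market in every state.\footnote{Allowing different strategies within a group would not change equilibrium payoffs. Mutual information is convex in the strategy, so an average of optimal strategies is optimal.}

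\begin{lemma}\label{lem:exist}
The Boston and DA mechanisms each have an equilibrium.
\end{lemma}

Proofs not given in the text are in the Appendix. They use two standard consequences of the nonnegativity of relative entropy $\KL$. Let $Z$ take finitely many values. For every fixed distribution $Q$,
\begin{equation}\label{eq:reference}
I(Z;Y)\le\E\,\KL(P_{Z\mid Y}\,\|\,Q).
\end{equation}
In particular, a signal with $N$ possible values carries at most $\ln N$ units of information. For every bounded function $\varphi$,
\begin{equation}\label{eq:gibbs}
\E\,\varphi(Z,Y)+I(Z;Y)\ge\E\Bigl[-\ln\int e^{-\varphi(Z,y)}\,dP_Y(y)\Bigr].
\end{equation}

\section{Equilibrium Analysis}

\subsection{A benchmark: the list of a fully informed student}

Fix any cutoffs and any payoff vector $w\in[0,1]^n$. A \emph{$K$-list} is a sequence of at most $K$ distinct schools along which $w$ is positive and nonincreasing. Its \emph{value} is the expected payoff from placing it at the top of a ranking, counting zero when all of its schools reject the student.

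\begin{lemma}\label{lem:short}
Let $K\ge1$ be an integer and let $a$ be any ranking.
\begin{enumerate}
\item Under Boston, some $K$-list has value at least $x(a)\cdot w-2^{1-K}$.
\item Under DA with a single lottery, some $K$-list has value at least $x(a)\cdot w-1/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(\underline{Part 1}) Number the schools by their positions in $a$, and write $x=x(a)$. Let $x_{n+1}$ be the probability of being unassigned, and put $w_{n+1}=0$. Define
\[
r_k=\sum_{i\ge k}x_i,\qquad b_k=\max\{w_i: i\ge k,\ x_i>0\},\qquad d_k=\sum_{i\ge k}x_i(w_i-b_{k+1}),
\]
where the maximum of the empty set is zero.

If $k<i\le n$ and $x_i>0$, then \eqref{eq:admit} gives $c_i\le n-i+1\le n-k$. School $i$ would therefore admit the student with certainty in position $k$. To \emph{cut at $k$} is to keep the first $k-1$ schools and, if $b_{k+1}>0$, to add in position $k$ a school that attains $b_{k+1}$. The resulting list has value $x\cdot w-d_k$.

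Only the first term of $d_k$ can be positive. Hence $d_k>0$ implies $x_k>0$ and $w_k=b_k>b_{k+1}$. It follows that if $d_1,\dots,d_{k-1}>0$, then payoffs are positive and decreasing along the list cut at $k$. So if $d_k\le0$ for some $k\le K$, cutting at the first such $k$ proves the statement.

Suppose instead that $d_1,\dots,d_K>0$. Then $K\le n$, because $d_{n+1}=0$. Let $S_k=\sum_{i\ge k}x_i(b_k-w_i)\in[0,1]$ and $\delta_k=b_k-b_{k+1}$. For $k\le K$,
\[
S_k=r_{k+1}\delta_k+S_{k+1}\qquad\text{and}\qquad 0<d_k=x_k\delta_k-S_{k+1}.
\]
Since $r_k=x_k+r_{k+1}$, these relations give $x_kS_k\ge r_kS_{k+1}$, and so
\[
r_{k+1}S_{k+1}\le\frac{x_kr_{k+1}}{(x_k+r_{k+1})^2}\,r_kS_k\le\frac14\,r_kS_k.
\]
Thus $r_KS_K\le4^{1-K}$. Cutting at $K$ loses at most $x_K\delta_K$, and keeping the first $K$ schools loses at most $r_{K+1}$. Both are $K$-lists. The product of the two bounds is at most $r_KS_K$, so one of them is at most $2^{1-K}$.

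(\underline{Part 2}) Let $v(\ell)$ be the highest payoff among the schools that admit lottery number $\ell$. It is nondecreasing, and $x(a)\cdot w\le\int_0^1v$. For each $i=0,\dots,K-1$ with $v(i/K)>0$, select a school that attains $v(i/K)$, and list the selected schools in order of payoff. A lottery number in $[i/K,(i+1)/K)$ then yields at least $v(i/K)$. The value is at least $\frac1K\sum_{i<K}v(i/K)\ge\int_0^1v-1/K$.
\end{proof}

\subsection{The attention premium under costly information}

The \emph{attention premium} is $\Lambda=V(0)-V(\mu)$, with both values computed at the same cutoffs. A student with cost zero knows her payoffs and every cutoff, and she manipulates optimally. Since no gross payoff exceeds $V(0)$, the premium also bounds a student's expenditure $\mu I$ on information.

\begin{proposition}\label{prop:premium}
Let $\kappa=\mu\ln n\in(0,1]$. For every prior and all state-dependent cutoffs:
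\begin{enumerate}
\item under Boston, with any distribution of scores, $\Lambda\le\kappa\bigl(3+\log_2(1/\kappa)\bigr)$;
\item under DA with a single lottery, $\Lambda\le3\sqrt\kappa$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each $(\omega,u)$, select a $K$-list of highest value for $w=u$, and complete it with the remaining schools in a fixed order. At most $n^K$ rankings arise in this way, so the signal that recommends this ranking costs at most $K\kappa$. By Lemma~\ref{lem:short}, $\Lambda\le2^{1-K}+K\kappa$ under Boston and $\Lambda\le1/K+K\kappa$ under DA. Take $K=\lceil\log_2(1/\kappa)\rceil+1$ and $K=\lceil\kappa^{-1/2}\rceil$, respectively.
\end{proof}

\begin{corollary}\label{cor:level}
Consider any Boston equilibrium, and any students whose costs are at most $\mu$, where $\kappa=\mu\ln n\in(0,1]$. Let $\varepsilon=\kappa(3+\log_2(1/\kappa))$.
\begin{enumerate}
\item If two of them differ only in their costs, their net payoffs differ by at most $\varepsilon$.
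\item If there are no priorities, each has a net payoff of at least $\E[\lambda\cdot u]-\varepsilon$.
\end{enumerate}
\end{corollary}

The first part holds because $V$ is nonincreasing. For the second, an informed student can obtain the lottery $\lambda$ by drawing her ranking from the population's reports, as in \citet{acy2011}. If all students share a strict ordinal ranking in each state, $\E[\lambda\cdot u]$ is the payoff from truthful DA with \emph{free} information. In that case Boston comes within $\varepsilon$ of this payoff even though both preferences and odds must be learned at a cost.

The square root in Proposition~\ref{prop:premium} cannot be removed. Consider a market with equal capacities and no priorities. All students have the same payoff vector, a uniformly random permutation of $(1/n,2/n,\dots,1)$. They learn it for free and report truthfully, which is an equilibrium of DA. Now add one student, an outsider, who has the same payoffs but a cost $\mu>0$.

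\begin{proposition}\label{prop:outsider}
For every integer $z\ge1$, the outsider's premium under DA satisfies
\[
\Lambda\ge\sqrt{2\mu\ln z}-\mu(z-1)\ln(n+1)-\frac1{2n}.
\]
In particular, if $\mu=1/n$ and $n\to\infty$, then $\Lambda\ge(1-o(1))\sqrt\kappa$.
\end{proposition}

Along this sequence, the outsider's disadvantage in any Boston equilibrium is a vanishing fraction of her disadvantage under DA.

\subsection{The efficiency loss of strategy-proof mechanisms}

A small premium does not by itself imply high welfare: a mechanism that ignores all reports has a premium of zero. To compare welfare, we consider the following \emph{large market} for the rest of the paper. Capacities are $1/n$, all students have cost $\mu$, and
\[
u_j=q_j(\omega)+\theta_j .
\]
In each state, the quality vector $q$ is a permutation of $(1/n,2/n,\dots,1)$. The prior over states is arbitrary, so qualities may be known, partly known or entirely unknown. The shocks $\theta_j$ measure fit. They are uniform on $[0,1]$, and independent of each other and of $\omega$. Payoffs now lie in $[0,2]$, which is only a change of units. We assume
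\[
0<\mu\le10^{-3},\qquad n\ge\mu^{-4},\qquad\text{and write } L=\ln(1/\mu).
\]

When everyone is seated, average quality is $\bar q=(n+1)/(2n)$, so the average net payoff $W$ is at most $\bar q+1$. The \emph{welfare loss} is
\begin{equation}\label{eq:loss}
\Psi=\bar q+1-W=\bigl(1-\E[x\cdot\theta]\bigr)+\mu I,
\end{equation}
where $x=x(a,\omega)$ and $I=I(a;\omega,\theta)$. It is the shortfall in fit plus the cost of attention. Students are alike here, so an anonymous mechanism has a single group. Other mechanisms may sort them into groups before they learn, by priority classes or by announcing a range for each lottery number. The last expression in \eqref{eq:loss} then defines each group's loss, and $\Psi$ is the population average.

\begin{proposition}\label{prop:upper}
In the large market with a single lottery and no priorities, every Boston equilibrium has $\Psi\le9\mu L^2$, and every DA equilibrium has $\Psi\le7\sqrt{\mu L}$.
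\end{proposition}

The proof starts from a short list that secures nearly average quality. It then replaces each entry by a school of similar quality that is no harder to enter and fits the student well. The next result shows that no strategy-proof design can improve much on DA.

\begin{proposition}\label{prop:lower}
In the large market, every equilibrium of every anonymous strategy-proof mechanism has
\[
\Psi\ge\frac1{36}\sqrt{\frac{\mu}{L}}.
\]
Every equilibrium of a strategy-proof mechanism with $G$ groups has $\Psi\ge\frac1{102}\sqrt{\mu/(GL)}$.
\end{proposition}

Thus, for all sufficiently small $\mu$, the worst Boston equilibrium is better than the best equilibrium of any anonymous strategy-proof mechanism. To match the Boston guarantee, a strategy-proof mechanism needs a number of groups of order at least $1/(\mu L^5)$.

The proof rests on two opposing bounds on the \emph{concentration} of a group's lotteries,
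\[
H=\E\sum_jx_j^2\in(0,1].
\]
Roughly, $1/H$ is the number of schools that a student may end up attending once she has applied. The first bound says that dispersed lotteries are costly. For $t>0$, let $g_t(z)=t\ln(1+z/(2t))$. The ratio
\[
\frac{g_t(z)}z=\int_0^1\frac{t\,dv}{2t+vz}
\]
is decreasing and convex in $z>0$.

\begin{lemma}\label{lem:dispersion}
In the large market, consider any mechanism and any strategy under which a group is seated with probability one. For every $t>0$,
\[
1-\E[x\cdot\theta]+tI\ \ge\ \E\sum_jg_t(x_j)\ \ge\ \frac{g_t(H)}H .
\]
\end{lemma}

Taking $t=\mu$ and using $H\le1$ gives
\begin{equation}\label{eq:planner}
\Psi\ge\mu\ln\Bigl(1+\frac1{2\mu}\Bigr)\ge\mu ,
\end{equation}
whether or not strategies are optimal. Boston is therefore within a factor of order $L$ of the smallest loss that a planner could achieve. The second bound says that strategy-proofness cannot sustain concentrated lotteries at a small loss.

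\begin{lemma}\label{lem:merge}
In any equilibrium of a strategy-proof mechanism in the large market, a group with mass $\rho\ge\mu$, loss $\Psi$ and concentration $H$ satisfies $\rho H\le320L^2\Psi$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Consider a group with mass $\rho\ge\mu$ and loss $\Psi$. If $H\le2\mu^{3/4}$, Lemma~\ref{lem:dispersion} gives $\Psi\ge\frac12\mu^{1/4}\ln(1+\mu^{-1/4})\ge\mu^{1/4}L/8$. Otherwise $g_\mu(H)\ge\mu L/4$, and the two lemmas give
\[
\Psi\ge\frac{\mu L}{4H}\ge\frac{\rho\mu}{1280\,L\,\Psi}.
\]
In both cases $\Psi\ge\frac1{36}\sqrt{\rho\mu/L}$. Setting $\rho=1$ proves the first statement.

If $G\le1/(2\mu)$, this bound applies to every group of mass at least $1/(2G)$. These groups contain at least half of the students, so the average loss is at least $\frac1{72}\sqrt{\mu/(2GL)}\ge\frac1{102}\sqrt{\mu/(GL)}$. If $G>1/(2\mu)$, the claimed bound is less than $\mu$ and follows from \eqref{eq:planner}.
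\end{proof}

\subsection{Information acquisition as $\mu$ falls}

In the three-school market of \citet{lee2022}, the weakness of DA is that students learn too little. With many schools and cheap information, they learn far more under DA than under Boston, and they are still worse off.

\begin{corollary}\label{cor:attention}
In the large market with no priorities, every Boston equilibrium has $I\le9L^2$. Every equilibrium of an anonymous strategy-proof mechanism with $\Psi\le1/5$ has $I\ge1/(1600L^2\Psi)$. In particular, for $\mu\le10^{-5}$, every equilibrium of DA with a single lottery has $I\ge\mu^{-1/2}L^{-5/2}/11200$.
\end{corollary}

\begin{proof}
The first statement follows from $\mu I\le\Psi$ and Proposition~\ref{prop:upper}. For the second, Lemma~\ref{lem:dispersion} with $t=H$ gives $\Psi+HI\ge\ln(3/2)>2/5$. Hence $I\ge1/(5H)$, and Lemma~\ref{lem:merge} applies with $\rho=1$. For DA, use $\Psi\le7\sqrt{\mu L}\le1/5$.
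\end{proof}

\section{Conclusion}

Strategy-proofness makes reporting easy for a student who knows her preferences, but it does not limit how much she must learn. It rewards her for investigating many schools, each of which she is unlikely to attend. The Boston mechanism confines nearly all of the attainable payoff to a few well-chosen names. When information about preferences and odds has a common small price, this gives Boston the smaller worst-case gap between informed and inattentive families. In the large market we study, it also gives Boston a welfare loss that is nearly linear in that price, while every strategy-proof rank-order mechanism with a bounded number of priority classes loses nearly its square root or more.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:exist}}

A group's strategies form a convex and weakly compact subset of an $L^2$ space. Mutual information is convex and norm-continuous on this set, hence weakly lower semicontinuous. Restrict cutoffs to $[0,\bar c]^n$ in each state, with $\bar c=1$ for DA and $\bar c=n$ for Boston. Since scores have atomless marginals, lotteries are continuous in the cutoffs. Gross payoffs and the mass $D_j(\omega)$ assigned to each school are then jointly continuous in strategies and cutoffs. So best responses are nonempty and convex, and they have a closed graph.

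Map each pair of strategies and cutoffs to the best responses, together with the cutoffs $c'$ that maximize $\sum_jc'_j(\omega)(D_j(\omega)-\lambda_j)$ in every state. The Kakutani--Fan--Glicksberg theorem gives a fixed point. There, $D_j>\lambda_j$ would imply $c_j=\bar c$ and so $D_j=0$, a contradiction. Moreover, $D_j<\lambda_j$ implies $c_j=0$. Thus the cutoffs clear the market.

\subsection{Proof of Proposition~\ref{prop:outsider}}

The school with payoff $i/n$ has cutoff $(i-1)/n$. Call $i$ its level. A lottery number in $[(i-1)/n,i/n)$ is admitted by exactly the schools of level at most $i$, and an informed student with this number attends level $i$.

Fix a ranking $a$ and a state. A school is a \emph{record} if its level is below those of all schools listed before it. Let the records have levels $i_1>\dots>i_M=1$, and put $i_0=n+1$ and $m_k=i_{k-1}-i_k$. When an informed student would attend level $i$, the ranking $a$ yields the highest record not above $i$. Since $\sum_km_k=n$, its expected shortfall is
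\[
\Delta(a,\omega)=\sum_{k=1}^M\frac{m_k(m_k-1)}{2n^2}\ge\frac1{2M}-\frac1{2n}\ge\sqrt{2\mu\ln z}-\mu M\ln z-\frac1{2n}.
\]
The two steps use the Cauchy--Schwarz inequality and the inequality of arithmetic and geometric means.

Under the prior, the levels along a fixed ranking form a uniformly random permutation. Position $k$ is then a record with probability $1/k$, independently across positions. Therefore
\[
\E\,z^M=\prod_{k=1}^n\frac{k-1+z}k=\prod_{k=1}^{z-1}\frac{n+k}k\le(n+1)^{z-1}.
\]
The premium is the minimum of $\E\Delta+\mu I(a;\omega)$ over strategies. Applying \eqref{eq:gibbs} with $\varphi=\Delta/\mu$ gives the stated bound. For the last statement, take $z=\lceil\sqrt n/\ln n\rceil$. Then $2\ln z=(1-o(1))\ln n$, and the subtracted terms are $O(n^{-1/2})=o(\sqrt\kappa)$.

\subsection{Proof of Proposition~\ref{prop:upper}}

Here and below we use $6\le L\le1/(6\mu)$, which follows from $\mu\le10^{-3}$. Fix an integer $1\le K\le1/\mu$. Let $\varepsilon_K=2^{1-K}$ for Boston and $\varepsilon_K=1/K$ for DA. We construct a strategy that earns at least $\bar q+1-(8\mu+2\varepsilon_K+4K\mu L)$ at the equilibrium cutoffs.

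\medskip
(\underline{Step 1: a short list.}) Fix a state. Divide $(0,1]$ into $\lceil1/\mu\rceil$ equal half-open intervals, and call the schools whose qualities lie in one interval a \emph{band}. Each band has at least $h=\lceil\mu^2n\rceil$ schools. Its \emph{reserve} consists of the $h$ schools in it with the lowest cutoffs. The fraction of schools in reserves is at most $(1/\mu+1)(\mu^2+\mu^4)\le2\mu$.

Set $w_j=0$ for reserve schools and $w_j=(1+q_j)/2$ for the others. The population's lotteries average to the uniform lottery, so some ranking $a$ has $x(a)\cdot w\ge(1+\bar q)/2-2\mu$. By Lemma~\ref{lem:short}, there is a $K$-list $j_1,\dots,j_k$ whose value under $w$ is at least $(1+\bar q)/2-2\mu-\varepsilon_K$. It depends only on $\omega$ and contains no reserve school.

\medskip
(\underline{Step 2: the signal.}) Let $s=\lceil2L/\mu\rceil\le3L/\mu\le h$. Independently for each $i\le k$, draw a uniformly random set of $s$ schools from the reserve of the band of $j_i$, and let $j_i'$ be the one with the highest shock. The signal is $(j'_1,\dots,j'_k)$, padded with blanks to length $K$. The student lists these schools in order, deletes repetitions, and appends the other schools in a fixed order.

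Given $(\omega,\theta)$, the entries of the signal are independent, and each equals any given school with probability at most $s/h$. Let $Q$ draw $K$ independent entries, each blank with probability $1/2$ and otherwise a uniformly random school. By \eqref{eq:reference}, the information in the signal is at most
\[
K\ln(2ns/h)\le K\ln(6L/\mu^3)\le4KL.
\]

\medskip
(\underline{Step 3: the payoff.}) The probability that some $j_i'$ has a shock below $1-\mu$ is at most $K(1-\mu)^s\le K\mu^2\le\mu$. Suppose that this does not happen, and consider a lottery number for which the $K$-list would yield $j_i$. School $j_i'$ has a cutoff no higher than that of $j_i$, and it occupies a position no later than $i$. By \eqref{eq:admit}, it admits the student. She is thus assigned to $j'_m$ for some $m\le i$, and she receives at least
\[
(q_{j_m}-\mu)+(1-\mu)=2w_{j_m}-2\mu\ge2w_{j_i}-2\mu .
\]
Her expected gross payoff is therefore at least twice the value of the $K$-list minus $4\mu$, which is at least $1+\bar q-8\mu-2\varepsilon_K$.

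\medskip
The equilibrium strategy does at least as well, so $\Psi\le8\mu+2\varepsilon_K+4K\mu L$. For Boston, take $K=\lceil\log_2(1/\mu)\rceil+1\le2L$ to obtain $\Psi\le10\mu+8\mu L^2\le9\mu L^2$. For DA, take $K=\lceil(\mu L)^{-1/2}\rceil$ to obtain $\Psi\le6\sqrt{\mu L}+8\mu+4\mu L\le7\sqrt{\mu L}$.

\subsection{Proof of Lemma~\ref{lem:dispersion}}

Since $\theta$ is independent of $\omega$, we have $I\ge I(a;\theta\mid\omega)=I(a,\omega;\theta)$. Apply \eqref{eq:gibbs} with $Z=(a,\omega)$, $Y=\theta$ and $\varphi=\sum_jx_j(1-\theta_j)/t$. The shocks are independent, and for $y>0$,
\[
\Bigl(\int_0^1e^{-y(1-v)}\,dv\Bigr)^{-1}=\frac y{1-e^{-y}}=\frac y2+\frac y2\coth\frac y2\ge1+\frac y2 .
\]
Multiplying the resulting inequality by $t$ gives the first bound. For the second, let $J$ be the school that the student attends. Then $\E\sum_jg_t(x_j)=\E[g_t(x_J)/x_J]$ and $\E x_J=H$, so Jensen's inequality applies.

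\subsection{Proof of Lemma~\ref{lem:merge}}

We construct a deviation that imitates the merger of two equilibrium lists, using only schools that fit the deviating student well.

For a lottery $x$, let $A=\{j:x_j\ge\mu\}$. We have $g_\mu(x_j)\ge\mu\ln(3/2)$ for $j\in A$ and $g_\mu(x_j)\ge x_j\ln(3/2)$ for $j\notin A$. Lemma~\ref{lem:dispersion} therefore gives
\begin{equation}\label{eq:heavy}
\mu\,\E|A|+\E\,x(A^c)\le3\Psi .
\end{equation}

Fix a state $\omega$, and write $\E_\omega$ for expectation conditional on it. Let $x$ and $x'$ be independent draws from the distribution of the group's equilibrium lotteries in this state, with associated sets $A$ and $A'$. Their mean $\nu=\E_\omega x$ satisfies $\nu_j\le\beta\equiv1/(\rho n)$, by the capacity constraints. Let $T_k$ be the set of the $k$ schools of highest quality. For every vector $z$,
\begin{equation}\label{eq:layers}
z\cdot q=\frac1n\sum_{k=1}^nz(T_k).
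\end{equation}
Finally, define $f(S)=\max_ax(a,\omega)(S)$. By \eqref{eq:sp}, every ranking that has $S$ as an initial segment attains this maximum.

\begin{claim}\label{claim:submodular}
The function $f$ is nondecreasing and submodular, with values in $[0,1]$ and $f(\emptyset)=0$.
\end{claim}

\begin{proof}
Only submodularity needs an argument. Let $S\subseteq T$ and $j\notin T$. Take a ranking that lists $S$, then $T\setminus S$, and then $j$, and let $z$ be its lottery. Then
\[
f(T\cup\{j\})-f(T)=z_j=z(S\cup\{j\})-f(S)\le f(S\cup\{j\})-f(S).\qedhere
\]
\end{proof}

\begin{claim}\label{claim:envelope}
$\displaystyle\frac1n\sum_{k=1}^n\E_\omega\max\{x(T_k),x'(T_k)\}\ge\nu\cdot q+\frac\rho8\,\E_\omega\sum_jx_j^2-\frac1{4n}.$
\end{claim}

\begin{proof}
By Jensen's inequality,
\begin{align*}
\E_\omega\max\{x(T_k),x'(T_k)\}&=\nu(T_k)+\tfrac12\E_\omega|x(T_k)-x'(T_k)|\\
&\ge\nu(T_k)+\tfrac12\E_\omega|x(T_k)-\nu(T_k)|.
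\end{align*}
Number the schools in decreasing order of quality, and fix $x$. Let $J\sim x$ and $J'\sim\nu$ be obtained by applying the two quantile functions to one uniform variable. Then $\sum_k|x(T_k)-\nu(T_k)|=\E|J-J'|$. For an integer $d\ge1$, the event $|J'-j|<d$ has probability at most $(2d-1)\beta$. Hence
\begin{align*}
\E|J-J'|&=\sum_j\sum_{d\ge1}\Pr(J=j,\ |J'-j|\ge d)\ge\sum_j\sum_{d\ge1}\bigl(x_j-(2d-1)\beta\bigr)^+\\
&\ge\sum_j\int_0^\infty(x_j-\beta-2\beta v)^+\,dv\ge\sum_j\frac{x_j^2-2\beta x_j}{4\beta}=\frac{\rho n}4\sum_jx_j^2-\frac12 .
\end{align*}
Combining the two displays with \eqref{eq:layers} proves the claim.
\end{proof}

Let $y_j=\Pr(j\in A\mid\omega)$ and $p_j=1-e^{-2Ly_j}$. Since $y_j\le\nu_j/\mu$, $\rho\ge\mu$ and $n\ge\mu^{-4}$,
\begin{equation}\label{eq:small}
p_j\le2Ly_j\le\frac{2L}{n\mu^2}\le\mu,\qquad\qquad\sum_jp_j\le2L\,\E_\omega|A|\le\frac{2L}\mu .
\end{equation}

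\begin{claim}\label{claim:clock}
Let $R$ contain each school $j$ independently with probability $p_j$. For every $k$,
\[
\E_\omega f(R\cap T_k)\ge\E_\omega\max\{x(T_k),x'(T_k)\}-2\,\E_\omega x(A^c)-\mu .
\]
\end{claim}

\begin{proof}
Let $F(S)=f(S\cap T_k)$, which is nondecreasing and submodular by Claim~\ref{claim:submodular}. Let $B=A\cup A'$, so that $\Pr(j\in B\mid\omega)\le2y_j$. Independently of $B$, give each school an independent exponential clock with rate $2y_j$, and let $R_t$ be the set of schools whose clocks have rung by time $t$. Then $R_L$ has the distribution of $R$. By submodularity and monotonicity,
\begin{align*}
\frac d{dt}\E_\omega F(R_t)&=\sum_j2y_j\,\E_\omega[F(R_t\cup\{j\})-F(R_t)]\\
&\ge\E_\omega[F(R_t\cup B)-F(R_t)]\ge\E_\omega F(B)-\E_\omega F(R_t).
\end{align*}
It follows that $\E_\omega F(R)\ge(1-e^{-L})\E_\omega F(B)\ge\E_\omega F(B)-\mu$. Finally, $F(B)\ge x(A\cap T_k)\ge x(T_k)-x(A^c)$ by the definition of $f$, and the same holds for $x'$ and $A'$.
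\end{proof}

(\underline{The deviation.}) Given $(\omega,\theta)$, put each school $j$ in $R$ independently with probability
\[
p'_j=\frac{p_j}\mu\,\mathbf 1\{\theta_j\ge1-\mu\},
\]
which is at most one by \eqref{eq:small}. Given $\omega$ alone, schools are included independently with probabilities $p_j$, as in Claim~\ref{claim:clock}. The signal names the members of $R$ in decreasing order of quality. The student lists them first, in that order, and appends the other schools in a fixed order.

\medskip
(\underline{Its payoff.}) Each $R\cap T_k$ is an initial segment of her ranking, and every school in $R$ has a shock of at least $1-\mu$. Counting only assignments to $R$ and using \eqref{eq:layers}, her gross payoff is at least
\[
\frac1n\sum_{k=1}^nf(R\cap T_k)+(1-\mu)f(R).
\]
Apply Claims~\ref{claim:envelope} and \ref{claim:clock} to the sum, and Claim~\ref{claim:clock} with $k=n$ to the last term. Averaging over states and using \eqref{eq:heavy} and $1/(4n)\le\mu$, her expected gross payoff is at least
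\begin{equation}\label{eq:gross}
\E[x\cdot q]+1+\frac{\rho H}8-12\Psi-4\mu .
\end{equation}

\medskip
(\underline{Its cost.}) Let $Q$ include each school independently with probability $1/(n+1)$, and order the included schools uniformly at random. By \eqref{eq:reference}, the information in the signal is at most
\[
\E\sum_j\Bigl[p_j'\ln\bigl((n+1)p_j'\bigr)+\frac1n\Bigr]+\E\ln(|R|!).
\]
By \eqref{eq:small}, $(n+1)p_j'\le4L/\mu^3\le\mu^{-4}$, so the first term is at most $4L\,\E|R|+1$. Next, $\ln(|R|!)\le\sum_{j\in R}\ln|R|$. Given $\omega$ and $j\in R$, the mean of $|R|$ is at most $1+2L/\mu\le\mu^{-2}$. By Jensen's inequality, the second term is therefore at most $2L\,\E|R|$. By \eqref{eq:small} and \eqref{eq:heavy}, the signal costs at most
\begin{equation}\label{eq:cost}
\mu\bigl(12L^2\,\E|A|+1\bigr)\le36L^2\Psi+\mu .
\end{equation}

\medskip
The group's equilibrium payoff is $\E[x\cdot q]+1-\Psi$, and it must be at least \eqref{eq:gross} minus \eqref{eq:cost}. Since $\mu\le\Psi$ by \eqref{eq:planner}, we conclude that
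\[
\frac{\rho H}8\le(36L^2+11)\Psi+5\mu\le40L^2\Psi .
\]

\end{document}
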